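# A Randomized Multidimensional Interior-Point Method for Linear and Quadratic Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear or convex quadratic program with $m$ inequalities and a centered starting point, and let $1\le K\le m$. We give a randomized method that reduces the duality gap by a factor $\varepsilon$ with $O(\log(1/\varepsilon))$ factorizations. In expectation, each factorization is used for $\tilde O(m/K)$ mutually independent back-solves and $\tilde O(K)$ sequential ones, with $\tilde O(m^2)$ further operations. Thus $q$ simultaneous directions reduce the number of rounds of back-solves to $\tilde O(\sqrt{m/q}\,\log(1/\varepsilon))$. We deduce two bounds for sparse problems, one in exact arithmetic and one, for well-conditioned linear programs, in bit operations.

## 1. Introduction

Boggs, Domich, Rogers and Witzgall [BDRW91] proposed that an interior-point method should extract several directions from each factorization, and then solve a subproblem to decide on its step. In this paper we prove a worst-case gain from computing many directions at once. Our directions are random, and they serve as measurements from which the step is inferred.

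We treat the quadratic programming (QP) problem

$$\min_u\; c^{\mathsf T}u+\tfrac12u^{\mathsf T}Qu\qquad\text{subject to: }Au\le b, \tag{1.1}$$

where $A\in\Re^{m\times n}$ has rank $n$ and $Q$ is symmetric positive semi-definite. Linear programming (LP) is the case $Q=0$. We assume that a centered starting point, as defined in §2, is given; the usual artificial problem supplies one (§4). The symbol $\tilde O$ hides powers of $\log m$. We write $Z$ for $m$ plus the number of nonzeros of $A$ and $Q$, and $\omega\in(2,3]$ for an admissible exponent of matrix multiplication.

Path-following methods reduce the gap by a constant factor with $O(\sqrt m)$ linear systems [Ren88], or with $\tilde O(\sqrt n)$ [LS14], and these systems must be solved one after another. Jarre and Saunders [JS91] showed that $O(m^{1/4})$ steps suffice when certain projections are well balanced. Cohen, Lee and Song [CLS19] kept $\tilde O(\sqrt m)$ steps and made them cheap by updating a dense projection matrix. The closest work to ours is [TMM26]. It recenters by solving a nonlinear fixed-point equation, needs only logarithmically many major iterations, and solves LP in matrix multiplication time. Our subproblem is also a fixed-point equation, and we claim no novelty for the number of factorizations or for the dense LP bound.

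Our main result, Theorem 1, shows that almost all back-solves can be made independent of one another. For any $K$, a major iteration needs $\tilde O(m/K)$ back-solves with right-hand sides drawn in advance, and only $\tilde O(K)$ sequential ones. There are three consequences.

- If $q$ right-hand sides are handled per round, then $\tilde O(\sqrt{m/q})$ expected rounds give a constant reduction of the gap bound. The earlier bounds known to us are $\tilde O(\sqrt n)$ and the $\lceil n/q\rceil$ rounds needed to form an inverse. For $m=O(n)$ we improve on both by a power of $n$ whenever $q=n^\gamma$ with $0<\gamma<1$. This counts rounds of back-solves, not parallel time.
- In exact arithmetic, LP and convex QP need an expected $\tilde O(mZ\log(1/\varepsilon))$ operations (Theorem 2). For $Z=O(n)$ the exponent is 2, compared with $\omega$ in [TMM26] and $5/2$ in [LS15].
- An LP with $Z=O(n)$, polynomially bounded data and condition number, and inverse-polynomial accuracy needs an expected $\tilde O(n^{2.34})$ bit operations (Theorem 3). We know of no earlier bound below $n^\omega$ for this class. The proof uses an intermediate value of $K$.

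Several of our tools are borrowed. Potentials built from $\cosh$ appear in [LS14, CLS19]. Variance reduction comes from [JZ13], and its use inside a proximal loop with an entropy-like geometry from [CJST19]. Reuse of samples across proximal steps is studied in [JKSW25], and the random rounding by which we justify it goes back to [SZ99]. The sparse linear solvers are those of [EGGSV07] and [PV21].

In §2 we define the method and its subproblem. The random directions are analyzed in §3, and §4 shows how to reuse them. The theorems are proved in §5, and §6 lists open questions.

## 2. Multidimensional Methods

Let $e$ be the vector of ones and $\|\cdot\|$ the Euclidean norm. Put

$$\theta=2^{-8},\qquad \delta=\theta^2,\qquad \beta=4\theta^{-1}\ln m .$$

We assume throughout that $m$ exceeds a suitable absolute constant. This can be arranged by repeating all constraints a fixed number of times and splitting their multipliers equally.

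A triple $(u,y,\mu)$ with $\mu>0$ is *centered* if $r=b-Au>0$, $y>0$, and

$$A^{\mathsf T}y+Qu+c=0,\qquad r_iy_i\ge\mu\ \text{ for all } i,\qquad r^{\mathsf T}y\le16m\mu .$$

The duality gap is $r^{\mathsf T}y$. At a centered triple define

$$D=\operatorname{diag}\big(\sqrt{y_i/r_i}\big),\quad H=A^{\mathsf T}D^2A+Q,\quad P=DAH^{-1}A^{\mathsf T}D,\quad P'=I-P .$$

The matrices $P$ and $P'$ are symmetric positive semi-definite. A *back-solve* is a product with $P$. It consists of one solve with $H$ and one product each with $A$ and $A^{\mathsf T}$.

Every $h\in\Re^m$ determines a step

$$u^+=u-\sqrt\mu\,H^{-1}A^{\mathsf T}Dh,\qquad y^+=y+\sqrt\mu\,DP'h, \tag{2.1}$$

which preserves the equation $A^{\mathsf T}y+Qu+c=0$. With $v_i=\sqrt{r_iy_i/\mu}$, the scaled new residuals and multipliers are

$$x=Dr^+/\sqrt\mu=v+Ph,\qquad s=D^{-1}y^+/\sqrt\mu=v+P'h .$$

We aim at the target $w=v+d$, where $d=\delta(2e-v)$. Since $v\ge e$ and $\|v\|\le4\sqrt m$,

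$$w_i\ge1+\delta,\quad \|w\|\le(4-2\delta)\sqrt m,\quad d_i\le\delta,\quad \|d\|^2\le16\delta^2m .$$

For $\tau\in\Re^m$ let $z_i=\beta\tau_i/w_i$, and define

$$a_i^\pm=\frac{\exp(\pm z_i)}{m^2w_i},\qquad h(\tau)=2d+a^++a^-,\qquad \lambda(\tau)=a^+-a^-,$$

$$M(\tau)=w^{\mathsf T}(a^++a^-)=2m^{-2}\sum_i\cosh z_i,$$

$$T(\tau)=Ph(\tau)-d-a^+=(2P-I)d-P'a^++Pa^- .$$

The function $M/\beta$ is convex with gradient $\lambda$, and $\|\lambda\|_1\le\sum_i w_i|\lambda_i|\le M$. Moreover,

$$M(\tau)\le m\quad\Longrightarrow\quad |z_i|\le 3\ln m\quad\Longrightarrow\quad|\tau_i|\le\tfrac34\theta w_i. \tag{2.2}$$

**Multidimensional Algorithm**

1. Start from a centered triple $(u,y,\mu)$.
2. Factor $H$.
3. Generate random directions (§3), and use them (§4) to find $\tau$ with
$$|T_i(\tau)|\le\theta w_i\ \text{ for all } i,\qquad M(\tau)\le2\delta m. \tag{2.3}$$
If the computed $\tau$ fails this test, repeat Step 3.
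4. Take the step (2.1) with $h=h(\tau)$, and set $\mu:=(1-\delta/2)\mu$.
5. Stop if the gap is small enough; otherwise return to Step 2.

**Lemma 1.** *If (2.3) holds, then $r^+\ge r/2$, $y^+\ge y/2$, $r_i^+y_i^+\ge\mu$ for all $i$, and $(r^+)^{\mathsf T}y^+\le(16-12\delta)m\mu$. In particular, Step 4 produces a centered triple.*

*Proof.* We have $x=w+a^++T$ and $s=w+a^--T$. Hence $x_i,s_i\ge(1-\theta)w_i\ge v_i/2$, and
$$x_is_i\ge w_i^2-T_i^2\ge(1-\delta)(1+\delta)^2\ge1 .$$
Also
$$x^{\mathsf T}s=\|w\|^2+M+(a^+)^{\mathsf T}a^--\lambda^{\mathsf T}T-\|T\|^2\le(4-2\delta)^2m+2(1+\theta)\delta m+m^{-3},$$
which is at most $(16-12\delta)m$. ∎

We shall satisfy (2.3) by approximating a fixed point of $T$.

**Lemma 2.**

*(a) For all $\tau$ and $\bar\tau$,*
$$(\lambda(\tau)-\lambda(\bar\tau))^{\mathsf T}(T(\tau)-T(\bar\tau))\le-\|T(\tau)-T(\bar\tau)\|^2 .$$

*(b) For all $\tau$, $\ \lambda(\tau)^{\mathsf T}(\tau-T(\tau))\ge\frac\theta8(M(\tau)-\delta m)$.*

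*(c) For $K\ge0$ and $\sigma\in\Re^m$, the equation*
$$(K+1)\tau=K\sigma+T(\tau) \tag{2.4}$$
*has a unique solution $\pi(\sigma)$, and $M(\pi(\sigma))\le\max\{\delta m,M(\sigma)\}$. In particular, $T$ has a fixed point $\tau^*$ with $M(\tau^*)\le\delta m$.*

*Proof.* (a) Let $\alpha$ and $\gamma$ be the differences in $a^+$ and $a^-$ between the two points. Since $a_i^+$ increases and $a_i^-$ decreases with $\tau_i$, we have $\alpha^{\mathsf T}\gamma\le0$. The left side of (a) equals
$$(\alpha-\gamma)^{\mathsf T}(P\gamma-P'\alpha)=\alpha^{\mathsf T}\gamma-\alpha^{\mathsf T}P'\alpha-\gamma^{\mathsf T}P\gamma .$$
In an eigenbasis of $P$, convexity of the square gives $\|P\gamma-P'\alpha\|^2\le\gamma^{\mathsf T}P\gamma+\alpha^{\mathsf T}P'\alpha$. This proves (a).

(b) Expanding gives
$$\lambda^{\mathsf T}T=(a^++a^-)^{\mathsf T}d+(a^+)^{\mathsf T}a^--(a^++2d)^{\mathsf T}P'a^+-(a^-+2d)^{\mathsf T}Pa^- .$$
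By completing squares, the last two terms contribute at most $d^{\mathsf T}P'd+d^{\mathsf T}Pd=\|d\|^2$. Therefore
$$\lambda^{\mathsf T}T\le\delta M+m^{-3}+16\delta^2m .$$
Next,
$$\lambda_i\tau_i=\frac{2z_i\sinh z_i}{\beta m^2}\ge\frac\theta4\Big(\frac{2\cosh z_i}{m^2}-\frac2m\Big).$$
Indeed, the right side is nonpositive when $|z_i|\le\ln m$. Otherwise use $|z_i|/\beta\ge\theta/4$ and $\sinh|z_i|\ge\cosh z_i-1$. Summing gives $\lambda^{\mathsf T}\tau\ge\frac\theta4(M-2)$. Since $\delta\le\theta/8$ and $16\delta^2=\theta\delta/16$, (b) follows for large $m$.

(c) By convexity and (b),
$$\lambda^{\mathsf T}\big[K(\tau-\sigma)+\tau-T(\tau)\big]\ge\frac K\beta\big(M(\tau)-M(\sigma)\big)+\frac\theta8\big(M(\tau)-\delta m\big).$$
This is positive when $M(\tau)>\max\{\delta m,M(\sigma)\}$, and so whenever $\|\lambda\|$ is large. The map $\tau\mapsto\lambda$ is a homeomorphism of $\Re^m$. Brouwer's theorem, applied on a large ball in the variable $\lambda$, therefore gives a solution, and every solution obeys the stated bound. For two solutions, (a) gives $(\lambda-\bar\lambda)^{\mathsf T}(\tau-\bar\tau)\le0$, which forces $\tau=\bar\tau$. Taking $K=0$ and $\sigma=0$ yields $\tau^*$. ∎

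## 3. Directions

Fix an integer $K$ with $1\le K\le m$. Our directions are the vectors $H^{-1}A^{\mathsf T}Dg$, where $g$ is uniform on $\{-1,1\}^m$. We store their images $Pg$. Because $P$ is symmetric,
$$g^{\mathsf T}T(\tau)=(Pg)^{\mathsf T}h(\tau)-g^{\mathsf T}(d+a^+).$$
Thus one stored direction measures $T$ at any point in $O(m)$ operations, with no further back-solve.

We use these measurements to solve (2.4). To *clip* a vector $\tau$, set $t=\max\{0,\ln(2M(\tau)/m)\}$ and replace each $|z_i|$ by $\max\{|z_i|-t,0\}$, keeping its sign. Let
$$\eta=\frac1{128\beta m},\qquad J=\Big\lceil\frac{16}{\eta(K+1)}\Big\rceil=O\Big(\frac{m\log m}{K}\Big).$$

A *pass* takes a center $\sigma$, a point $\tau^0$, and $J$ independent sign vectors $g^0,\dots,g^{J-1}$ with their images. It proceeds as follows.

1. Compute $T^0=T(\tau^0)$ by one back-solve.
2. For $j=0,\dots,J-1$, let $\tau^{j+1}$ be the result of clipping
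$$\tilde\tau=\frac{\tau^j+\eta\big[K\sigma+T^0+g^j(g^j)^{\mathsf T}(T(\tau^j)-T^0)\big]}{1+\eta(K+1)} .$$
3. Return $\tau^j$ for an index $j$ drawn uniformly from $\{1,\dots,J-1\}$.

For use in Theorem 3, we allow an error of at most $m^{-20}$ in each coordinate of $\tau^{j+1}$, provided that it does not depend on later sign vectors.

Write $\hat\tau=\pi(\sigma)$, and define
$$B(\tau)=\frac{M(\tau)-M(\hat\tau)}\beta-\lambda(\hat\tau)^{\mathsf T}(\tau-\hat\tau),\qquad E(\tau)=\|T(\tau)-T(\hat\tau)\|^2,$$
and $\Phi=(K+1)B+E$. The function $B$ is convex and nonnegative, and it vanishes at $\hat\tau$.

**Lemma 3.** *Let $M(\sigma)\le2\delta m$ and $M(\tau^0)\le m$, and let the sign vectors be independent of $\sigma$ and $\tau^0$. Then the output $\tau$ of a pass satisfies $M(\tau)\le m$ and*
$$\mathbb E\,\Phi(\tau)\le\tfrac12\Phi(\tau^0)+m^{-17}.$$

*Proof.* By Lemma 2(c), $M(\hat\tau)\le2\delta m$.

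We first show that clipping does not increase $B$. Suppose $t>0$, and shrink the $|z_i|$ continuously at unit speed. Since $\ln\cosh$ is 1-Lipschitz, $M\ge m/2$ throughout. The derivative of $\beta B$ is at most
$$-\sum_iw_i|\lambda_i|+M(\hat\tau)\le-(M-2/m)+2\delta m<0 .$$
At the end, $M\le m/2+2/m$. Consequently $M(\tau^j)\le m$ for all $j$, even with the permitted errors. Each error changes $B$ by at most $2m^{-19}$, because $\|\nabla B\|_1\le2m$.

Write $B_j,E_j$ for the values at $\tau^j$, and condition on the past. Put
$$g=g^j,\qquad \rho=T(\tau^j)-T^0,\qquad \xi=T^0-T(\hat\tau)+gg^{\mathsf T}\rho .$$
Then $\mathbb E\,\xi=T(\tau^j)-T(\hat\tau)$. By (2.4),
$$\tilde\tau=\frac{(\tau^j+\eta\xi)+\eta(K+1)\hat\tau}{1+\eta(K+1)},$$
so convexity gives $(1+\eta(K+1))B(\tilde\tau)\le B(\tau^j+\eta\xi)$.

Let $X=\sqrt{E_0}+|g^{\mathsf T}\rho|$, which bounds $\|\xi\|_\infty$. Adding $\eta\xi$ moves each $z_i$ by at most $\beta\eta X$. Taylor's formula for the exponential gives
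$$B(\tau^j+\eta\xi)\le B_j+\eta(\lambda(\tau^j)-\lambda(\hat\tau))^{\mathsf T}\xi+\tfrac12m\beta\eta^2X^2\exp(\beta\eta X).$$
By Lemma 2(a), the linear term has expectation at most $-\eta E_j$.

For the last term we use $\mathbb E(g^{\mathsf T}\rho)^4\le3\|\rho\|^4$ and $\|\rho\|\le\sqrt{E_0}+\sqrt{E_j}$. These give $(\mathbb EX^4)^{1/2}\le8(E_0+E_j)$. In addition, $\|T(\tau)-T(\bar\tau)\|\le M(\tau)+M(\bar\tau)$ for any two points, so $\sqrt{E_0}$ and $\|\rho\|$ are at most $2m$. The bound $\mathbb E\exp(t\,g^{\mathsf T}\rho)\le\exp(t^2\|\rho\|^2/2)$ then gives $\mathbb E\exp(2\beta\eta X)\le4$. By the Cauchy–Schwarz inequality, the last term has expectation at most
$$8m\beta\eta^2(E_0+E_j)=\tfrac1{16}\eta(E_0+E_j).$$

Since $\eta(K+1)\le1$, we obtain
$$(1+\eta(K+1))\,\mathbb EB_{j+1}\le B_j-\tfrac{15}{16}\eta E_j+\tfrac1{16}\eta E_0+4m^{-19}.$$
Take full expectations, sum over $j$, divide by $\eta$, and use $1/\eta\le J(K+1)/16$. The result is
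$$\frac{15}{16}\sum_{j=1}^{J-1}\mathbb E\,\Phi(\tau^j)\le\frac J{16}\Phi(\tau^0)+512J\beta m^{-18}.$$
As $J\ge16$ and $m$ is large, the lemma follows. ∎

## 4. Implementation Details

About $K\log m$ applications of $\pi$ are needed to approach $\tau^*$. Drawing fresh directions for each application would cost more than $m$ back-solves, so we use the same directions every time. Lemma 3 requires the center to be independent of the directions. Rounding restores this independence with high probability.

Let $p=\lceil20\log_2m\rceil$ and $N=1+\lceil3(K+1)\ln m\rceil$.

**Subproblem Solver**

1. Draw $p$ independent groups of $J$ sign vectors and compute their images under $P$. Set $\sigma^0=0$.
2. For $k=0,\dots,N-1$:
   - Starting from $\sigma^k$, run $p$ consecutive passes with center $\sigma^k$, one for each group.
   - Draw an offset $o_k$ uniformly from the multiples of $m^{-8}$ in $[0,m^{-4})$.
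   - Round each coordinate of the result down to the grid $o_k+m^{-4}\mathbb Z$, and call the rounded vector $\sigma^{k+1}$.
3. Return $\sigma^N$.

**Lemma 4.** *With probability at least $1/2$, we have $M(\sigma^N)\le\frac32\delta m$ and $|T_i(\sigma^N)|\le\frac45\theta w_i$ for all $i$.*

*Proof.* Define an ideal sequence by $\bar\sigma^0=0$, with $\bar\sigma^{k+1}$ obtained by rounding the exact point $\pi(\bar\sigma^k)$ with offset $o_k$. This sequence is independent of the sign vectors. We show that it has the stated properties, and then that the computed sequence probably equals it.

*The ideal sequence.* Rounding multiplies $M$ by at most $\exp(\beta m^{-4})$. Lemma 2(c) therefore gives
$$M(\bar\sigma^k)\le\delta m\exp(k\beta m^{-4})\le\tfrac32\delta m\qquad(k\le N).$$
Let $V$ be defined like $B$, with $\tau^*$ in place of $\hat\tau$. For $\hat\tau=\pi(\sigma)$, equation (2.4) reads
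$$K(\sigma-\hat\tau)=(\hat\tau-\tau^*)-(T(\hat\tau)-T(\tau^*)).$$
Take the inner product with $\nabla V(\hat\tau)=\lambda(\hat\tau)-\lambda(\tau^*)$. Convexity of $V$ and Lemma 2(a) give
$$KV(\sigma)\ge(K+1)V(\hat\tau)+\|T(\hat\tau)-\tau^*\|^2. \tag{4.1}$$
By (2.2), $V(0)\le\lambda(\tau^*)^{\mathsf T}\tau^*\le m$. Rounding increases $V$ by at most $2m^{-3}$. Hence
$$V(\bar\sigma^{N-1})\le m\exp\Big(-\frac{N-1}{K+1}\Big)+2(K+1)m^{-3}\le5m^{-2}.$$
By (4.1), $\|T(\pi(\bar\sigma^{N-1}))-\tau^*\|^2\le5/m$. The final rounding changes $T$ by at most $m(\exp(\beta m^{-4})-1)$. For large $m$ it follows that $\|T(\bar\sigma^N)-\tau^*\|\le\theta/20$. Applying (2.2) to $\tau^*$ gives $|T_i(\bar\sigma^N)|\le\frac45\theta w_i$.

*The computed sequence.* For each $k$, let $\tau$ be the result of running the $p$ passes from the ideal center $\bar\sigma^k$. Lemma 3 applies to each pass. Initially, by (2.2),
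$$B(\bar\sigma^k)\le(\lambda(\bar\sigma^k)-\lambda(\hat\tau))^{\mathsf T}(\bar\sigma^k-\hat\tau)\le m,$$
so $\Phi(\bar\sigma^k)\le6m^2$. Thus $\mathbb E\,\Phi(\tau)\le3m^{-17}$.

The Hessian of $B$ is diagonal, with entries at least $2\beta/(m^2w_i^2)\ge2m^{-3}$. Hence $B(\tau)\ge m^{-3}\|\tau-\hat\tau\|^2$, and $\mathbb E\|\tau-\hat\tau\|_1\le m^{-6}$.

The offset $o_k$ is independent of $\tau$ and $\hat\tau$. Their $i$th coordinates round differently with conditional probability at most $m^4(|\tau_i-\hat\tau_i|+m^{-8})$. So the two rounded vectors differ with probability at most $2m^{-2}$. If they agree for every $k$, then $\sigma^k=\bar\sigma^k$ for all $k$ by induction. The failure probability is at most $2Nm^{-2}\le1/2$. ∎

**Starting values.** We recall the standard big-$M$ construction. For large $R$, put $f=-(c+RA^{\mathsf T}e)$. Add a variable $t$ with cost $R^2+Re^{\mathsf T}(Re-b)$, and use the constraints
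$$Au+t(b-Re)\le b,\qquad -t\le0,\qquad f^{\mathsf T}u\le R^2 .$$
The point $u=0$, $t=1$ with multipliers $(Re,R^2,1)$ is centered, with $\mu=R^2$.

Suppose (1.1) has an optimal pair $(u^*,y^*)$, and $R$ exceeds a fixed polynomial in $m$ and the magnitudes of the data and of this pair. The pair then extends to an optimal pair of the new problem with $t=0$. There, the multiplier of $t$ and the last residual are both at least $R^2/2$. In the new problem, any primal-dual feasible point satisfies $(r-r^*)^{\mathsf T}(y-y^*)\ge0$. It follows that $t$ and the last multiplier are at most $2R^{-2}$ times the gap.

## 5. Results

In Theorems 1 and 2 arithmetic is exact. A comparison, square root, exponential or logarithm counts as one operation.

**Theorem 1.** *Let a centered triple for (1.1), an integer $1\le K\le m$, and $0<\varepsilon\le1/2$ be given. The Multidimensional Algorithm reduces the duality gap by the factor $\varepsilon$ in $O(\log(1/\varepsilon))$ major iterations. Each major iteration uses one factorization and, in expectation, at most two executions of Step 3. One execution requires*

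- *$O((m/K)\log^2m)$ back-solves whose right-hand sides are all drawn in advance,*
- *$O(K\log^2m)$ sequential back-solves, and*
- *$O(m^2\log^3m)$ other operations, none of which involves $A$ or $Q$.*

*In particular, if a round consists of $q$ simultaneous back-solves, where $1\le q\le m$, then an expected*
$$O\big(\sqrt{m/q}\;\log^2m\,\log(1/\varepsilon)\big)$$
*rounds suffice.*

*Proof.* By Lemma 1, the gap after $k$ major iterations is at most $16(1-\delta/2)^k$ times the initial gap. By Lemma 4, each execution of Step 3 succeeds with probability at least $1/2$.

An execution computes $pJ$ directions. It makes one back-solve in each of its $pN$ passes, and one more to test (2.3) and form the step. It performs $pNJ=O(m\log^3m)$ updates, each of cost $O(m)$. Rounding costs $O(\log m)$ comparisons per coordinate. For the last assertion take $K=\lceil\sqrt{m/q}\,\rceil$. ∎

Any representation of $H^{-1}$ can take the place of the factorization. For sparse data we use two representations that create no fill-in.

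**Theorem 2.** *Given a centered triple for (1.1), the gap can be reduced by the factor $\varepsilon\le1/2$ in an expected $\tilde O(mZ\log(1/\varepsilon))$ operations of exact arithmetic.*

*Proof.* A product with $H$ costs $O(Z)$ operations. By appending an identity block to $H$, assume that $n=\ell^2$. Let $U\in\Re^{n\times\ell}$ be a stack of $\ell$ identity matrices, and put
$$S=\operatorname{diag}(t_1I_\ell,\dots,t_\ell I_\ell),\qquad \bar H=SHS,\qquad \mathcal K=[\,U,\bar HU,\dots,\bar H^{\ell-1}U\,].$$
We use two known results.

(i) If the leading principal minors of $H$ of orders $\ell,2\ell,\dots,n$ are nonzero, then $\det\mathcal K$ is a nonzero polynomial in $t_1,\dots,t_\ell$ [EGGSV07].

(ii) For a nonsingular $n\times n$ matrix given by a displacement generator of length $O(\ell)$, a randomized algorithm finds such a generator for the inverse in $\tilde O(\ell^2n)$ operations. The inverse can then be applied to a vector in $\tilde O(\ell n)$ operations [Mor80, BA80, Kal94]. After a permutation, this covers block Hankel matrices with blocks of order $\ell$.

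Since $H$ is positive definite, (i) applies. The polynomial has degree at most $2n\ell$, so random $t_i\in\{1,\dots,8n^2\}$ make $\mathcal K$ nonsingular with probability at least $3/4$. Then
$$H^{-1}=S\,\mathcal K\,(\mathcal K^{\mathsf T}\bar H\mathcal K)^{-1}\mathcal K^{\mathsf T}S .$$
The middle matrix is block Hankel, with blocks $U^{\mathsf T}\bar H^kU$ for $1\le k<2\ell$. These blocks cost $O(nZ)$ operations, and the inversion in (ii) costs $\tilde O(n^2)$.

A product with $\mathcal K$ (by Horner's rule) or with $\mathcal K^{\mathsf T}$ costs $O(\ell Z)$. Each back-solve therefore costs $\tilde O(\sqrt n\,Z)$. A bad random choice is detected by multiplying by $H$, and we then repeat the major iteration.

Take $K=\lceil\sqrt m\,\rceil$ in Theorem 1. A major iteration costs an expected $\tilde O(nZ+\sqrt{mn}\,Z+m^2)$ operations, which is $\tilde O(mZ)$. ∎

For $m=O(n)$ this matches, up to logarithms, the classical bound for solving one linear system by conjugate gradients. Like that bound, it ignores the length of the numbers. The next result takes it into account.

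**Theorem 3.** *Let $Q=0$, $Z=O(n)$ and $L\ge\log_2m$. Suppose that the data and a centered triple are given as fixed-point numbers with at most $L$ binary digits, and that the smallest singular value of $A$ is at least $2^{-L}$. Then one can find $u$, $r>0$ and $y>0$ with*
$$r^{\mathsf T}y\le2^{-L},\qquad\|Au+r-b\|\le2^{-L},\qquad\|A^{\mathsf T}y+c\|\le2^{-L}$$
*in an expected $n^{(5\omega-4)/(\omega+1)}L^{O(1)}$ bit operations. The exponent is less than $\omega$, and is less than $2.34$ for $\omega=2.372$.*

*Proof.* We use the sparse solver of Peng and Vempala [PV21], in the inverse-operator form of [GPV21]. Specialized to $Z=O(n)$, it gives the following. Let $A$ and a positive diagonal matrix $W$ have $O(L)$-digit entries and condition numbers $2^{O(L)}$, and let $1\le\ell\le n^{1/4}$. With high probability one obtains an operator within $2^{-CL}$ of $(A^{\mathsf T}WA)^{-1}$, for any fixed $C$. Constructing the operator, or applying it to $n/\ell$ vectors, costs
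$$(n^2\ell^3+n^\omega\ell^{2-\omega})L^{O(1)} \tag{5.1}$$
bit operations. Applying it to one vector costs $n^2L^{O(1)}$.

Take $K=\ell=\lfloor n^{(\omega-2)/(\omega+1)}\rfloor$. The back-solves drawn in advance form $O(\log^2m)$ blocks of $n/\ell$ vectors. The sequential ones cost $n^2\ell L^{O(1)}$. There are $O(L)$ major iterations, so (5.1) gives the stated bound, provided that $O(L)$ digits suffice outside the solver. We now check this.

Store $r$ as a separate variable, updated by $r^+=r+\sqrt\mu D^{-1}Ph$. A major iteration never uses $b$ or $c$. Lemma 1 therefore applies to whatever perturbed data the stored variables satisfy exactly. Its conclusions leave a constant margin over the definition of a centered triple. They also show that $r_i$ and $y_i$ fall by at most a constant factor per iteration, while $r_iy_i\le16m\mu$. Hence all $r_i$ and $y_i$, and the eigenvalues of $H$, lie between $2^{-O(L)}$ and $2^{O(L)}$.

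With $O(L)$ digits we can thus compute each back-solve and each step so accurately that the triple stays centered and the two equation residuals grow by at most $2^{-2L}$ per iteration. An update within a pass has Lipschitz constant $m^{O(1)}$, so it can be evaluated within the error $m^{-20}$ allowed in Lemma 3.

It remains to ensure that these errors do not depend on later sign vectors, although the directions are computed in blocks. Round the computed vectors $Pg$ to a randomly offset grid of sufficiently small inverse-polynomial spacing. As in Lemma 4, for large $C$ they then equal the rounded exact products with probability $1-O(1/m)$, and each of those depends only on its own $g$ and the offset.

Finally, Lemma 4 leaves a constant margin for testing (2.3). A failure of the linear solver shows in its residual, and in that case we repeat the iteration. ∎

Neither extreme value of $K$ would serve in this proof. With $K=1$, the solver's bound for $n$ right-hand sides is at least $n^\omega$. With $K=\sqrt m$, its bound for the sequential back-solves is $n^{5/2}$.

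## 6. Future Directions

Our constants were chosen for ease of proof, and we have not tested the method numerically. We also do not know whether $\sqrt{m/q}$ rounds are necessary for a randomized method that sees $A$ and $Q$ only through back-solves.

Two extensions seem natural. One is to replace $m$ by $n$ in the round count, perhaps by using the weights of [LS14]. The other is to shorten the passes. Their updates are cheap but sequential, and this is what prevents Theorem 1 from giving a bound on parallel time.
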